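# Minimum-Norm Problems Hidden in the Primal and the Dual Together

Claude

*Autonomous unpublished manuscript*

Abstract: Every convex quadratic program is shown to be equivalent to one explicit, parameter-free minimum (Euclidean) norm problem that contains both its primal and its dual constraints. We then study transformations that are fixed in advance and use the feasible polytope only through finitely many copies of its cone and of the dual cone. For $C^2$ quasiconvex objectives without critical points we obtain two local characterizations, up to a projective change of variables and an increasing change of value. With copies of one kind, exactly the norms $\|Cx+d\|$ can be minimized. With copies of both kinds, and level sets curved in at least three directions, exactly the convex quadratics can be minimized. An example shows that three cannot be replaced by two.

Key Words: Quadratic program, minimum norm problem, duality, projective transformation, quasiconvex function.

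Running Header: Primal-Dual Norm Problems.

---

In a minimum norm problem one minimizes a Euclidean norm $\|Cx+d\|$ subject to linear constraints. Freund [10] asked when the convex quadratic program

$$\text{QP:}\qquad \text{minimize}\quad \tfrac12x^tQx+q^tx\qquad\text{subject to:}\quad Ax\ge b,$$

or its dual [9], is such a problem in disguise. His sufficient conditions are also necessary if $C^tC=Q$ and the norm must rank the feasible points as the objective does. He also observed that some restriction is needed, since one could otherwise solve QP first and then minimize the distance to the solution.

This note considers transformations between these extremes. They need only deliver an optimal solution, but they must be designed before the constraints are known. Which objectives can be turned into a norm in this way, and does it help to use the primal and the dual together?

There are three answers. First, the primal and dual together suffice for every convex quadratic program (Proposition 1). Second, if $Q\ne0$ and $q$ is outside the column space of $Q$, then neither suffices alone, however many copies of it are used (Proposition 5). Third, among $C^2$ quasiconvex objectives without critical points, one side handles exactly the norms (Proposition 7). Both sides handle exactly the convex quadratics, provided the level sets are curved in at least three directions (Proposition 8). These two characterizations are local, and hold up to a projective change of variables and an increasing change of value. All the necessary conditions refer to the class of transformations defined after Proposition 1.

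Reductions of strictly convex programs to least squares are classical, see Lawson and Hanson [12]. In the semidefinite case, Al-Sultan and Murty [1] give conditions for a symmetric complementarity problem to be a nearest point problem, and Bemporad [4] solves a sequence of least squares problems. Linear programs are reduced to minimum norm problems by De Loera, Haddock and Rademacher [7] and by Disser and Mosis [8].

Proposition 1 borrows the scaling variable of Charnes and Cooper [6] and of the homogeneous embedding of Ye, Todd and Mizuno [14]. The extensions of that embedding to quadratic objectives in [2] and [3] are nonlinear. The linearly constrained homogenizations in [10] and in Raghunathan [13] require, respectively, Freund's condition and a positive definite reduced Hessian. We know of no earlier version of Proposition 1 or of the characterizations.

Write $Q=M^tM$, and consider

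$$\begin{aligned}\text{NP:}\qquad&\underset{x,\lambda,\theta}{\text{minimize}}&&\|(Mx,\,1-\theta)\|\\&\text{subject to:}&&Ax\ge b\theta\\&&&A^t\lambda-Qx=q\theta\\&&&b^t\lambda-q^tx+\theta\ge2\\&&&\lambda\ge0,\quad\theta\ge0.\end{aligned}$$

<u>Proposition 1</u>. NP is always feasible and has optimal value 1. Let $(x,\lambda,\theta)$ be any optimal solution.

(i) If QP has an optimal solution, then $\theta>0$, and $x/\theta$ solves QP with Karush-Kuhn-Tucker (K-K-T) multipliers $\lambda/\theta$.

(ii) Otherwise $\theta=0$, and either $\lambda$ proves that QP is infeasible or $x$ proves that its dual is infeasible.

<u>Proof</u>: Every feasible point satisfies

$$0\le\lambda^t(Ax-b\theta)=\|Mx\|^2+\theta(q^tx-b^t\lambda)\le\|(Mx,1-\theta)\|^2-1.\tag{1}$$

By strict convexity, all optimal solutions have the same vector $(Mx,1-\theta)$.

If $(\bar x,\bar\lambda)$ is a K-K-T pair of QP, then $b^t\bar\lambda-q^t\bar x=\|M\bar x\|^2$. For $\bar\theta=2/(1+\|M\bar x\|^2)$, the point $\bar\theta(\bar x,\bar\lambda,1)$ is feasible with value 1. Every optimal solution therefore has $\theta=\bar\theta$, and (1) gives complementary slackness.

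If QP has no optimal solution, then it or its dual is infeasible. Farkas' lemma gives a solution of

$$Ax\ge0,\quad Qx=0,\quad A^t\lambda=0,\quad\lambda\ge0,\quad b^t\lambda-q^tx\ge2.$$

With $\theta=0$, this is a feasible point of value 1. Every optimal solution then has $\theta=0$ and $Mx=0$, and so solves the same system. In particular $b^t\lambda>0$ or $q^tx<0$. [X]

<u>Remark 1</u>. In case (i), the minimum norm vector is the inverse stereographic projection of $M\bar x$. The optimal duality gap is known to be zero, so only one level set of the gap matters. The familiar projective map from a paraboloid to a sphere makes that level set round.

The necessary conditions require some definitions. For $x\in R^n$ put $\hat x=(x,1)$. For a nonempty polytope $P$, let $K$ be the cone generated by $\{\hat x:x\in P\}$, and let $K^*=\{w:w^tv\ge0\text{ for all }v\in K\}$. A <u>scheme</u> consists of integers $k,l\ge0$ and a polyhedron $\Pi$, all independent of $P$. It assigns to $P$ the problem

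$$\text{NP}(P):\qquad\text{minimize}\quad\|y\|\qquad\text{subject to:}\quad(y,u)\in\Pi,\quad u\in K^k\times(K^*)^l.$$

The scheme is <u>one-sided</u> if $k=0$ or $l=0$.

If NP$(P)$ is feasible, it has an optimal solution, and the optimal $y$ is unique. A feasible $(y,u)$ is optimal if and only if some $\mu\in(K^*)^k\times K^l$ satisfies

$$y^t\tilde y-\mu^t\tilde u\ge\|y\|^2\quad\text{for all }(\tilde y,\tilde u)\in\Pi.\tag{2}$$

We then call $(y,u,\mu)$ a K-K-T triple. Its blocks satisfy $\mu_i^tu_i=0$.

A scheme <u>solves</u> $f$ on an open convex set $U$ if NP$(P)$ is feasible for every polytope $P\subset U$, and some map, independent of $P$, sends each K-K-T triple of NP$(P)$ to a minimizer of $f$ over $P$. This map is arbitrary. It need not be continuous or computable.

For example, NP comes from a scheme with $k=l=1$. Its constraints say that $(x,\theta)\in K$ and $(Qx+q\theta,\ \theta-2-q^tx)\in K^*$. Freund's transformations may use vectors computed from $(A,b)$, so they are not all schemes.

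Call $f$ <u>regular</u> if it is $C^2$ and quasiconvex and $\nabla f$ never vanishes. Put

$$\nu(p)=(\nabla f(p),\,-\nabla f(p)^tp),\qquad D(x,p)=\nu(p)^t\hat x=\nabla f(p)^t(x-p).$$

By quasiconvexity, $D(x,p)>0$ implies $f(x)>f(p)$. The <u>curvature rank</u> at $p$ is the rank of $\nabla^2f(p)$ as a form on $\nabla f(p)^\perp$. It counts the nonzero principal curvatures of the level set.

We say $f$ is <u>equivalent</u> to $F$ on $W$ if $f=\phi\circ F\circ\pi$ there, where $\phi$ is strictly increasing and $\pi$ is a projective change of variables. The latter means that, for some invertible matrix $T$, the vector $T\hat x$ is a positive multiple of $(\pi(x),1)$ for all $x\in W$. Equivalence preserves the curvature rank. It also carries schemes to schemes with the same $k$ and $l$, by applying $T$ to $K$ and $(T^t)^{-1}$ to $K^*$.

Finally, let $\Lambda$ be an affine space of tuples $(z,(v_i,w_i)_{i\in I})$, where $I$ is finite and nonempty and $v_i,w_i\in R^{n+1}$. We call $\Lambda$ a <u>certificate</u> for $f$ on a nonempty open set $W$ if two conditions hold. First, every direction $(\delta z,\delta v,\delta w)$ of $\Lambda$ satisfies

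$$\|\delta z\|^2=\sum_i\delta v_i^t\,\delta w_i.\tag{3}$$

Second, for each $p$ in a dense subset of $W$, there are $z$ and $\alpha_i,\beta_i>0$ with

$$\big(z,(\alpha_i\hat p,\ \beta_i\nu(p))_{i\in I}\big)\in\Lambda.\tag{4}$$

The certificate is one-sided if one of the identities

$$z^t\delta z=\sum_iw_i^t\delta v_i,\qquad z^t\delta z=\sum_iv_i^t\delta w_i\tag{5}$$

holds for all points and all directions of $\Lambda$. Certificates restrict to open subsets, and are carried along by equivalence just as schemes are.

<u>Proposition 2</u>. If a scheme solves a regular function $f$ on $U$, then $f$ has a certificate on some open ball in $U$. If the scheme is one-sided, the certificate can be taken one-sided.

<u>Proof</u>: We use Baire's theorem in the following form. The set $U$ is nonmeager, a countable partition of a nonmeager set has a nonmeager part, and a nonmeager set is dense in some ball.

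<u>Step 1: Test polytopes</u>. For each $p\in U$ choose rational points $x_j\to p$ in $U$ with $D(x_j,p)>0$. Choose them so that the directions of $x_j-p$ are dense in the hemisphere $\nabla f(p)^th>0$. Then $p$ is the unique minimizer of $f$ over

$$P_m(p)=\operatorname{conv}\{p,x_1,\dots,x_m\}.$$

Suppose that, for infinitely many $m$, we are given orthogonal vectors $v^m$ in the cone of $P_m(p)$ and $w^m$ in its dual. We claim that along a subsequence one of the following holds:

(a) $v^m\in L$ and $w^m\in L^\perp$ for a fixed rational subspace $L$;

(b) both vectors are nonzero, and their directions converge to those of $\hat p$ and $\nu(p)$.

If either vector vanishes infinitely often, (a) holds with $L=\{0\}$ or $L=R^{n+1}$. Otherwise let $X_m$ be the set of those points $x$ among $p,x_1,\dots,x_m$ with $\hat x^tw^m=0$. Then $v^m$ lies in the cone over $X_m$. If for some $j$ we have $X_m\subset\{x_1,\dots,x_j\}$ infinitely often, then one set recurs, and the span of its cone gives (a).

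In the remaining case the distance from $p$ to $X_m$ tends to zero. Any limit point of $w^m/\|w^m\|$ then vanishes at $\hat p$ and is nonnegative at every $\hat x_j$, so it is a positive multiple of $\nu(p)$. Since $D(x_j,p)>0$, each $x_j$ belongs to only finitely many $X_m$. Thus $X_m$ shrinks to $p$, and (b) holds.

<u>Step 2: A common pattern</u>. Consider any scheme that is feasible for infinitely many $P_m(p)$, for each $p$ in a nonmeager set $S$. Choose K-K-T triples for these problems. Write $(v_i,w_i)=(u_i,\mu_i)$ for $i\le k$, and $(v_i,w_i)=(\mu_i,u_i)$ for $i>k$.

For each $p$, pass to a subsequence along which $(y,u)$ lies in the relative interior of one face $\Phi$ of $\Pi$, and each index $i$ satisfies either (a), with a subspace $L_i$, or (b). There are countably many such patterns. Replacing $S$ by a nonmeager subset, we may assume that the pattern is independent of $p$. Let $I$ be the set of indices of type (b).

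Say that a triple <u>conforms</u> if $(y,u)\in\Phi$, equality holds in (2) throughout $\Phi$, and $v_i\in L_i$, $w_i\in L_i^\perp$ for $i\notin I$. The chosen triples conform, because a linear function minimized at a relative interior point of a face is constant on that face. Any two conforming triples satisfy

$$\bar y^t(y-\bar y)=\sum_{i\in I}\bar\mu_i^tu_i,\qquad\text{and hence}\qquad\|y-\bar y\|^2=-\sum_{i\in I}(v_i^t\bar w_i+\bar v_i^tw_i).\tag{6}$$

<u>Step 3: We may assume $I\ne\emptyset$</u>. Apply Step 2 to the given scheme. If $I=\emptyset$, then by (6) all the chosen triples have the same $y=y^*$. Consider two further schemes:

- minimize $\|u\|$ subject to $(y^*,u)\in\Pi$ and $u\in K^k\times(K^*)^l$;
- minimize $\|\mu\|$ subject to (2) with $y=y^*$ and $\mu\in(K^*)^k\times K^l$.

Condition (2) defines a polyhedron in $\mu$, since $\Pi$ is finitely generated. Both schemes are feasible for the test polytopes retained so far, and both are one-sided if the given scheme is.

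Apply Step 2 to them in succession. If $I=\emptyset$ both times, a single triple $(y^*,u^*,\mu^*)$ is a K-K-T triple of the given scheme for two polytopes with different unique minimizers. This is impossible. We continue with a scheme for which $I\ne\emptyset$, and use only (6) and (b) from now on.

<u>Step 4: Passing to the limit</u>. We need two standard facts [5]. A semialgebraic family of nonempty sets indexed by $\varepsilon>0$ has a semialgebraic selection. A semialgebraic function of $\varepsilon$ either vanishes for all small $\varepsilon$ or is asymptotic to $c\varepsilon^\rho$, with $c\ne0$ and $\rho$ rational.

Fix $p\in S$. For each $\varepsilon$ there is a conforming triple whose $v_i,w_i$, for $i\in I$, are nonzero and have directions within $\varepsilon$ of those of $\hat p,\nu(p)$. Select one semialgebraically, and denote its first component by $y(p,\varepsilon)$. Then

$$v_i=\varepsilon^{\rho_i}\big(\alpha_i(p)\hat p+o(1)\big),\qquad w_i=\varepsilon^{\eta_i}\big(\beta_i(p)\nu(p)+o(1)\big),$$

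with $\alpha_i(p),\beta_i(p)>0$. Shrink $S$ so that the rational exponents are independent of $p$. Then intersect $S$ with a ball $W$ in which it is dense. Let $\rho=\min_{i\in I}(\rho_i+\eta_i)$, and let $I_0$ be the set of indices attaining the minimum.

Fix $p_0\in S$. By (6), the semialgebraic function $\varepsilon^{-\rho/2}(y(p,\varepsilon)-y(p_0,\varepsilon))$ is bounded as $\varepsilon\to0$. It therefore has a limit $z(p)$. Let $\Lambda$ be the affine hull of the points

$$\big(z(p),(\alpha_i(p)\hat p,\ \beta_i(p)\nu(p))_{i\in I_0}\big),\qquad p\in S.$$

Divide the second equation of (6) by $\varepsilon^\rho$ and take the limit. Since $\nu(p)^t\hat p=0$, this gives (3) for the difference of any two of these points. By polarization, (3) holds for all directions of $\Lambda$. Thus $\Lambda$ is a certificate.

<u>Step 5: The one-sided case</u>. For points of $S$, write $\bar p\prec p$ to mean $D(p,\bar p)>0$ if $l=0$, and $D(\bar p,p)>0$ if $k=0$. By density, every point has a predecessor and a successor. If $\bar p\prec p$, the first equation of (6) gives

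$$\|y(\bar p,\bar\varepsilon)\|<\|y(p,\varepsilon)\|$$

for all small $\varepsilon$ and $\bar\varepsilon$, chosen independently.

Each $y(p,\varepsilon)$ is therefore bounded as $\varepsilon\to0$. Redefine $z(p)$ to be its limit, and redefine $\Lambda$ accordingly. A chain $p_1\prec p_2\prec p_3\prec p_4$ gives

$$\|z(p_1)\|\le\|y(p_2,\varepsilon)\|<\|y(p_3,\varepsilon)\|\le\|z(p_4)\|,$$

so $z$ is not constant.

Now let $\bar\varepsilon=\varepsilon\to0$ in (6). Boundedness excludes $\rho<0$, and the nonconstancy of $z$ excludes $\rho>0$. So $\rho=0$, and the first equation becomes (5) for a generating point of $\Lambda$ and the direction from it to any other. These directions span the direction space, so (5) extends to all of $\Lambda$ by linearity. Subtracting two instances of (5) gives (3). [X]

A certificate forces certain functions to be rational. We call a continuous function on an open set rational if it agrees with a rational function outside a proper algebraic subset. Primes denote Jacobians.

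Suppose $\nabla f(p)^th_0=0$ and $h_0^t\nabla^2f(p)h_0\ne0$. For $(x,h)$ near $(p,h_0)$, the equation $\nabla f(x+\tau h)^th=0$ has a unique small solution $\tau(x,h)$, which is $C^1$. We call $\tau$ a <u>tangency function</u> at $p$. It locates the point where a line touches a level set.

<u>Proposition 3</u>. Let a regular $f$ have a certificate on $W$, and let $g$ be a $C^1$ positive multiple of $\nabla f$. On some ball $W_0\subset W$ there are a rational map $z(x)$ and a function $\kappa>0$ that is rational in $(x,g(x))$, both with nonvanishing denominators, such that:

(i) $\|z'(x)h\|^2=\kappa(x)\,h^tg'(x)h$ whenever $g(x)^th=0$;

(ii) if the certificate is one-sided, then $\psi=\frac12\|z\|^2$ satisfies $\nabla\psi=\pm\kappa g$, with a fixed sign;

(iii) for any tangency function $\tau$ at a point of $W_0$, restricted to a small enough neighborhood, $Z(x,h)=z(x+\tau(x,h)h)$ is rational.

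<u>Proof</u>: Rescale $\nu$ to $(g,-g^tx)$. Condition (4) is a linear system in $(z,\alpha,\beta)$ with coefficients polynomial in $(x,g(x))$. On some ball, the ranks of its matrix and of its augmented matrix are constant. They are equal, since the system is solvable on a dense set. Cramer's rule extends a solution with $\alpha,\beta>0$ at one point to such a solution on a neighborhood, rational in $(x,g(x))$. Put $\kappa=\sum\alpha_i\beta_i$.

The derivative of this solution along $h$ is a direction of $\Lambda$, with

$$\delta v_i=\delta\alpha_i\,\hat x+\alpha_i(h,0),\qquad\delta w_i=\delta\beta_i\,\nu+\beta_i\,\delta\nu.$$

Here $\hat x^t\nu=0$, $\ (h,0)^t\nu=g^th=-\hat x^t\delta\nu$, and $(h,0)^t\delta\nu=h^tg'h$. Substitution in (3) and (5) gives (i) and (ii).

For any subspace $L$, consider the points of $\Lambda$ with all $v_i\in L$ and all $w_i\in L^\perp$. By (3), they all have the same $z$. This common value is $z(p)$ whenever $\hat p\in L\subset\nu(p)^\perp$. Take $L$ to be the span of $\hat x$, and then the span of $\hat x$ and $(h,0)$. In each case we have a linear system with polynomial coefficients that is solvable on an open set of parameters. It has a rational solution outside a proper algebraic set. Hence $z$ and $Z$ are rational, and we shrink the ball to avoid the poles of $z$. [X]

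These identities are strongest when $g$ is affine, because they then extend far beyond the set on which the scheme was assumed to work.

<u>Proposition 4</u>. Let a regular $f$ have a certificate on $W$, and let $\nabla f$ be a positive multiple of $g(x)=Nx+r$ there.

(i) If the certificate is one-sided and the curvature rank is at least one on $W$, then $N$ is symmetric and positive semidefinite, and $r$ lies in its column space.

(ii) If $N$ is symmetric and the curvature rank is at least two on $W$, then $N$ is positive semidefinite.

<u>Proof</u>: The functions $z$ and $\kappa$ of Proposition 3 are now rational in $x$. Substituting $h=\|g\|^2e-(g^te)g$ turns Proposition 3(i) into a rational identity in $(x,e)$. It therefore holds on all of $R^n$ outside a proper algebraic set. The same is true of Proposition 3(ii) when it applies.

(i) Fix $p\in W_0$. Choose $h\perp g(p)$ with $h^tNh\ne0$, so that $h^tNh>0$, and choose $e$ with $g(p)^te\ne0$. Work in the plane $p+\operatorname{span}\{h,e\}$, with coordinates along $h$ and $e$. Put

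$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad N_0=\begin{bmatrix}h^tNh&h^tNe\\e^tNh&e^tNe\end{bmatrix},\qquad X=J\begin{bmatrix}h^tg\\e^tg\end{bmatrix}.$$

The vector field $X$ is affine, has linear part $B=JN_0$, and is tangent to the level sets of $\psi$. Let $x(s)$, $s\in R$, be its trajectory through $p$, and let $Y(s)=z(x(s))$. Then $\|Y\|$ is constant.

The field $\kappa X$ is a rotated gradient, so it has zero divergence. Hence $\kappa(x(s))=\kappa(p)\exp(-s\operatorname{tr}B)$. On the other hand, $X(x(s))=\exp(sB)X(p)$, so $X^tN_0X=-\det[X,BX]$ is multiplied by $\exp(s\operatorname{tr}B)$. It follows that

$$\|dY/ds\|^2=\kappa\,X^tN_0X$$

is a positive constant. Since $Y$ is meromorphic in $s$, these identities persist for all $s$. Thus $Y$ moves on a sphere at constant positive speed.

Suppose $B$ has real eigenvalues. Each coordinate of $dY/ds$ is then a quotient of finite sums of terms $cs^j\exp(\gamma s)$ with real $\gamma$, so it is eventually of one sign or zero. The bounded curve $Y$ then has finite length on a half-line, a contradiction.

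Suppose the eigenvalues are nonreal with nonzero real part. Then $x(s)$ is a spiral, which meets every line through its center infinitely often. The rational function $\psi$ is constant on the spiral, and hence on the plane. This contradicts $e^t\nabla\psi(p)\ne0$.

Therefore $\operatorname{tr}B=0$ and $\det B>0$, which means that $N_0$ is symmetric and positive definite. The allowed $h$ and $e$ are dense in $g(p)^\perp$ and $R^n$. So the skew part of $N$ vanishes on a hyperplane, and must be zero. Also $e^tNe>0$ whenever $g(p)^te\ne0$. Hence $N$ is positive semidefinite, and $g(p)=Np+r$ is orthogonal to its null space.

(ii) By Proposition 3(i) on $W_0$, the matrix $N$ has orthogonal eigenvectors $e_1,e_2$ with positive eigenvalues. By the extended identity, $N$ is semidefinite, of one sign or the other, on $g(x)^\perp$ for a dense set of $x\in R^n$. Suppose $e_3$ is an eigenvector with a negative eigenvalue. Choose $x$ with $e_1^tg(x)\ne0$ and $e_2^tg(x)=e_3^tg(x)=0$. Then $N$ is indefinite on $g(x)^\perp$, and remains so for all nearby $x$. This is a contradiction. [X]

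<u>Proposition 5</u>. Let $U$ be a nonempty bounded open convex set. A one-sided scheme solves the objective of QP on $U$ if and only if $q$ lies in the column space of $Q$ or $Q=0$.

<u>Proof</u>: If $q=Qx_0$, minimize $\|Mx+Mx_0\|$ over $P$. If $Q=0$, minimize $|q^tx-c|$, where $c$ is a lower bound for $q^tx$ on $U$.

Otherwise some $e$ has $Qe=0$ and $q^te\ne0$. Then $\nabla f(x)^te\ne0$ for every $x$. So $f$ is regular, and its curvature rank equals the rank of $Q$. Propositions 2 and 4(i) exclude a one-sided scheme. [X]

<u>Remark 2</u>. Both devices in the first paragraph of this proof appear in [10]. Proposition 5 shows that extra copies and side constraints on one side reach no further. Even $\frac12x_1^2+x_2$, on an arbitrarily small disk, needs both sides.

To treat general objectives, we show how to make the gradient direction affine. The last step of the proof is a real form of Jouanolou's classification of foliations of degree one [11], included for completeness.

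<u>Proposition 6</u>. Let a regular $f$ have a rational tangency function at a point $p$ of an open set $W$. Suppose that, on $W$, either $\nabla f$ is a multiple of a rational vector field or the curvature rank is at least three. Then on some ball in $W$, after a projective change of variables, $\nabla f$ is a positive multiple of an affine map $Nx+r$. Under the second hypothesis, $N$ can be taken symmetric.

<u>Proof</u>: Write $\tau=\Gamma/\Delta$ with coprime real polynomials, and let $\partial=\sum h_i\,\partial/\partial x_i$. Since $\tau(x+sh,h)=\tau(x,h)-s$, we have $\Delta\,\partial\Gamma-\Gamma\,\partial\Delta=-\Delta^2$. Thus $\Delta$ divides $\partial\Delta$, which has lower degree in $x$. So $\partial\Delta=0$, and

$$\Gamma(x+sh,h)=\Gamma(x,h)-s\Delta(x,h).\tag{7}$$

In any factorization of $\Gamma$ into two factors, one is therefore unchanged by $x\mapsto x+sh$. That factor also divides $\Delta$, so it is constant. Hence $\Gamma$ is irreducible over the complex numbers.

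<u>Step 1: $\Gamma$ is linear in $h$</u>. Near $p$, let $g$ be $\nabla f$ divided by one of its nonzero coordinates. The polynomial $\Gamma(x,\cdot)$ vanishes on an open part of $g(x)^\perp$, so it is divisible by $g(x)^th$. A nonzero polynomial has finitely many normalized linear factors. Hence the continuous map $g$ is analytic and algebraic on some ball. Let $g_1,\dots,g_d$ be its distinct conjugates over $\mathbb C(x)$. By irreducibility,

$$\Gamma=c(x)\prod_{j=1}^dg_j(x)^th$$

for a rational function $c$. Under the first hypothesis, $d=1$.

Under the second, suppose $d\ge2$. Conjugation commutes with differentiation. So at a generic $x$, the $g_j$ are holomorphic and distinct, $c$ is finite and nonzero, and each form $h^tg_j'h$ has rank at least three on the hyperplane $g_j^th=0$.

Let $h$ lie in the complex subspace $L=\{h:g_1(x)^th=g_2(x)^th=0\}$. Then $\Gamma(x+sh,h)$ has a double zero at $s=0$, and by (7) it vanishes identically. Some factor $g_j(x+sh)^th$ must vanish identically, giving $g_j^th=0$ and $h^tg_j'h=0$. Since $L$ is not a finite union of proper algebraic subsets, one $j$ serves for all $h\in L$. The $j$-th form then vanishes on a hyperplane of its domain, so its rank is at most two. This is a contradiction.

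Thus $\Gamma=G(x)^th$ for a real polynomial map $G$. After a change of sign if necessary, $G$ is a positive multiple of $\nabla f$ on some ball.

<u>Step 2: $G$ has degree at most two</u>. By (7), each homogeneous part $G_j$ satisfies $\partial^2(G_j^th)=0$. Setting $h=x$ gives $x^tG_j(x)=0$ for $j\ge2$. For such $j$,

$$s\,G_j(x+sh)^th=-G_j(x+sh)^tx.$$

The left side has degree at most two in $s$, and the right side has degree $j$ unless $G_j=0$. So $G_j=0$ for $j>2$.

<u>Step 3: The change of variables</u>. By Step 2, the 1-form

$$\omega=\theta^3G(x/\theta)^t\,d(x/\theta)$$

on $R^{n+1}$ has homogeneous quadratic coefficients. It satisfies $\omega\wedge d\omega=0$, because $G$ is proportional to a gradient on an open set. Hence $\Omega=d\omega$ has linear coefficients and $\Omega\wedge\Omega=0$. By Euler's identity, contracting $\Omega$ with the radial vector field gives $3\omega$.

The values of $\Omega$ form a linear space of decomposable 2-forms. Pairwise intersecting projective lines are concurrent or coplanar. So these 2-forms either have a common linear factor, or are all built from three fixed linear forms.

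<u>Case 1</u>: $\Omega=d\ell\wedge\chi$, where $\ell$ is linear and $\chi$ has linear coefficients. From $d\Omega=0$ we get $d\chi=d\ell\wedge dm$ for a linear $m$. Then $\chi+m\,d\ell=dF$ for a quadratic form $F$, and $3\omega=\ell\,dF-2F\,d\ell$. On the hyperplane $\ell=1$, this reads $3\omega=dF$.

<u>Case 2</u>: $\Omega$ involves only $d\ell_1,d\ell_2,d\ell_3$. Since it is closed, its coefficients depend only on $\ell_1,\ell_2,\ell_3$. So it is the contraction of $d\ell_1\wedge d\ell_2\wedge d\ell_3$ with a linear vector field on $R^3$. This field has a real left eigenvector, which we take as $\ell=\ell_3$. Subtracting a multiple of the radial field leaves $\omega$ unchanged and brings the field to the form $(X_1,X_2,0)$. On $\ell=1$ we obtain $3\omega=X_2\,d\ell_1-X_1\,d\ell_2$.

In both cases, choose the sign of $\ell$ to be positive on a smaller ball, and pass projectively from $\theta=1$ to $\ell=1$. The coefficients of $\omega$ become an affine map $Nx+r$. In Case 1, $N$ is symmetric. In Case 2, the transformed function depends locally on only two variables, so its curvature rank is at most one. [X]

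Both characterizations use the derivatives of $Z$. Evaluate $z'$, $g=\nabla f$ and $H=\nabla^2f$ at $x+\tau h$. Put $c=h^tHh$ and $E=\mathrm{Id}-hh^tH/c$. Differentiating $g^th=0$ gives, for every scalar $s$,

$$Z_x=z'E,\qquad Z_h-sZ_x=z'\big[(\tau-s)E-hg^t/c\big].\tag{8}$$

<u>Proposition 7</u>. Let $f$ be regular on $U$. A one-sided scheme solves $f$ on some ball in $U$ if and only if $f$ is equivalent to a function $\|Cx+d\|$ on some ball in $U$.

<u>Proof</u>: Sufficiency is immediate, with $k=1$ and $l=0$. For necessity, take a one-sided certificate on a ball $W$. After shrinking $W$, the curvature rank is either positive throughout or zero throughout. Proposition 3 gives a rational $\psi$ with $\nabla\psi=\pm\kappa\nabla f$.

<u>Case 1</u>: The rank is positive. Multiply (8) on the left by $Z^t$. Since $z^tz'=\nabla\psi^t$ annihilates $h$, we get

$$Z^tZ_x=\nabla\psi^t\ne0,\qquad Z^tZ_h=\tau\,Z^tZ_x.$$

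So $\tau$ is rational. By Propositions 6 and 4(i), after a projective change of variables, $\nabla f$ is a positive multiple of $C^tC(x+x_0)$ for some $C$ and $x_0$. Locally, $f$ is then an increasing function of $\|Cx+Cx_0\|$.

<u>Case 2</u>: The rank is zero. Locally, each level set $\psi=\gamma$ is part of a hyperplane $\ell_\gamma(\hat x)=0$. Write $\psi=\psi_1/\psi_2$ with coprime forms of equal degree on $R^{n+1}$. Then $\ell_\gamma$ divides $\psi_1-\gamma\psi_2$. Fix $\gamma_0$. For $\gamma\ne\gamma_0$, both forms vanish on the subspace $\ell_\gamma=\ell_{\gamma_0}=0$.

Coprime forms vanish together on only finitely many subspaces of codimension two. By continuity, the $\ell_\gamma$ lie in one pencil for an interval of values $\gamma$. So on some ball $f$ is equivalent to a linear function, and hence to the absolute value of a positive affine function. [X]

<u>Proposition 8</u>. Let $f$ be regular on $U$, with curvature rank at least three everywhere. A scheme solves $f$ on some ball in $U$ if and only if $f$ is equivalent to a convex quadratic function on some ball in $U$.

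<u>Proof</u>: Sufficiency follows from Proposition 1. For necessity, apply Propositions 2 and 3 and choose a tangency function $\tau$. By Proposition 3(i), $z'$ has rank at least three.

At $s=\tau$, the matrix $Z_h-sZ_x$ in (8) has rank at most one. For any complex $s\ne\tau$, the bracketed matrix in (8) annihilates $h$ and acts on $\mathbb C^n/\mathbb Ch$ as multiplication by $\tau-s$. It has rank $n-1$, so $Z_h-sZ_x$ has rank at least two.

Thus $\tau$ is the only common complex root of the $2\times2$ minors of $Z_h-sZ_x$. These minors are polynomials in $s$ whose coefficients are rational in $(x,h)$. Outside a proper algebraic set, their monic greatest common divisor specializes to that of their specializations. It is therefore $(s-\tau)^j$ for some $j\ge1$. Its coefficient $-j\tau$ is rational, so $\tau$ is rational.

Proposition 6 now makes $\nabla f$ a positive multiple of $Nx+r$, with $N$ symmetric, after a projective change of variables. By Proposition 4(ii), $N$ is positive semidefinite. Locally, $f$ is an increasing function of $\frac12x^tNx+r^tx$. [X]

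<u>Remark 3</u>. A scheme that solves $f$ on $U$ solves it on every ball in $U$. In that case the equivalences in Propositions 7 and 8 hold near every point of a dense open subset of $U$.

## An Application to Nonquadratic Objectives

When the curvature rank is small, the stereographic idea of Proposition 1 reaches beyond quadratic programming.

<u>Proposition 9</u>. Let $f$ be regular on $U$. Suppose there are a vector-valued map $z$ and positive functions $\alpha_i,\beta_i$, for $1\le i\le k+l$, such that for all $p,\bar p\in U$,

$$\|z(p)-z(\bar p)\|^2+\sum_{i\le k}\alpha_i(p)\beta_i(\bar p)D(p,\bar p)+\sum_{i>k}\alpha_i(p)\beta_i(\bar p)D(\bar p,p)=0.\tag{9}$$

Put $\sigma=2/(1+\|z\|^2)$ and $y(p)=(\sigma z,1-\sigma)$. Put $u_i(p)=\sigma\alpha_i\hat p$ for $i\le k$, and $u_i(p)=\sigma\alpha_i\nu(p)$ for $i>k$. Let $\Pi$ be the affine hull of the points $(y(p),u(p))$.

If $p$ minimizes $f$ over a polytope $P\subset U$, then NP$(P)$ is feasible. Every optimal solution has $y=y(p)$, which determines $z(p)$, and has $\nu(p)^tu_i=0$ for $i\le k$.

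<u>Proof</u>: Put $\mu_i(p)=\frac12\sigma\beta_i\nu(p)$ for $i\le k$, and $\mu_i(p)=\frac12\sigma\beta_i\hat p$ for $i>k$. We have $\|y(p)\|=1$ and

$$\|y(p)-y(\bar p)\|^2=\sigma(p)\sigma(\bar p)\|z(p)-z(\bar p)\|^2.$$

So (9) says that $y(\bar p)^ty-\mu(\bar p)^tu=1$ at every generator $(y,u)$ of $\Pi$, and hence on $\Pi$. At a minimizer $p$ we have $\hat p\in K$ and $\nu(p)\in K^*$. Thus $(y(p),u(p),\mu(p))$ is a K-K-T triple. The conclusions follow from the uniqueness of $y$ and complementary slackness. [X]

<u>Example 1</u>. Consider $(x_1^2+x_2^2)/x_3$ on the open positive orthant, and let $f$ be its logarithm. The curvature rank is two. Write $p=(r\cos\varphi,r\sin\varphi,p_3)$, and put

$$z(p)=p_3(\cos2\varphi,\sin2\varphi),\qquad a=p_3/\bar p_3,\qquad c=\cos(\varphi-\bar\varphi).$$

Then $D(p,\bar p)=2cr/\bar r-1-a$, and expansion gives

$$\frac{\|z(p)-z(\bar p)\|^2}{p_3\bar p_3}+\frac{2c\bar r}{r}\,D(p,\bar p)+(1+a)\,D(\bar p,p)=0.$$

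Since $c\bar r/r=(p_1\bar p_1+p_2\bar p_2)/r^2$, this has the form (9) with $k=l=2$ and $\alpha_1=2p_1p_3/r^2$.

On $\Pi$, the second coordinates of $u_1$ and $y$ agree. At an optimum, $u_1$ is therefore nonzero, and is a positive multiple of $\hat x$ for some $x\in P$. The vector $z(p)$ determines $p_3$ and $\varphi$, and then $D(x,p)=0$ determines $r$. So the scheme solves $f$ on the whole orthant.

However, $f$ is not equivalent to a quadratic function on any ball. Otherwise its homogenized level sets would span a pencil of quadratic forms containing the square of a nonzero linear form. But every nonzero combination of $x_1^2+x_2^2$ and $x_3\theta$ has rank at least two. Hence the number three in Proposition 8 is sharp. The same pencil argument, together with Proposition 8, shows that no scheme solves $(x_1^2+x_2^2+x_3^2)/x_4$ on any ball in the positive orthant.

<u>Example 2</u>. The two-player Nash bargaining objective is $f=-\gamma\log x_1-(1-\gamma)\log x_2$, with $0<\gamma<1$. Put $z=p_1/p_2$ and $a=\gamma p_1/\bar p_1+(1-\gamma)p_2/\bar p_2$. Then $D(p,\bar p)=1-a$, and

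$$\gamma(1-\gamma)\frac{(z-\bar z)^2}{z\bar z}+D(p,\bar p)+a\,D(\bar p,p)=0.$$

This has the form (9) with $k=1$, $l=2$ and $\alpha_1=z$. On $\Pi$, the last coordinate of $u_1$ equals the first coordinate of $y$. So an optimal $u_1$ again yields a point $x\in P$ with $D(x,p)=0$. The minimizer is $p_2=\gamma x_1/z+(1-\gamma)x_2$, $\ p_1=zp_2$. Thus one scheme solves $f$ on the whole open positive quadrant.

<u>Example 3</u>. The function $x_1^2+x_2^2-x_3^2$ is regular on the cone $x_3>\|(x_1,x_2)\|$, with curvature rank two. By Propositions 2 and 4(ii), no scheme solves it on any ball in that cone. Yet its K-K-T equations on each face of a polytope are linear. By contrast, the function of Example 1 has a scheme, although its minimizer over the segment $\{(s,1,s+1):\frac14\le s\le1\}$ is at $s=\sqrt2-1$. Having rational solutions is therefore neither necessary nor sufficient for having a scheme.

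This note does not classify the objectives of curvature rank at most two that are solved by schemes using both sides. Examples 1 and 3 show that the answer there must differ from Proposition 8, and that it cannot be decided by rationality alone.
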